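\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Robustness margins of all-to-all swarms on the sphere\\ under time-varying drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much drift a swarm of $N$ all-to-all coupled agents on the $n$-sphere can tolerate and still synchronize practically from almost every initial condition. The drift is given by bounded frequency matrices that may vary in time. For the Lohe model with unit coupling, we prove that drift up to an absolute constant times $N^{-3/4}$ is tolerated in every dimension. The exponent is sharp: if $N\geq16$ is a power of two, then periodic drift of size $6N^{-3/4}$ can make a dispersed periodic motion attracting. We then show that a small change of feedback removes the dependence on $N$. If the gain between agents $i$ and $j$ is multiplied by $1+\delta\ip{x_i}{x_j}$, with any sufficiently small $\delta>0$, then drift up to an absolute constant times $\delta$ is tolerated for all $N$ and $n$.
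\end{abstract}

\section{INTRODUCTION}

\noindent Robots that need to agree on a pointing direction can do so by steering towards the average direction of their neighbors. The closed loop is the Lohe model \cite{lohe}, which reduces to the Kuramoto model when the sphere is a circle. In the absence of drift, and on spheres of dimension at least two, almost every solution synchronizes however large the swarm is \cite{tac}. Markdahl, Proverbio and Goncalves \cite{source} proved that dispersed equilibria stay exponentially unstable under small constant drift. They point to two limitations of this result. It does not account for solutions that never approach an equilibrium, and the admissible drift shrinks as the number $N$ of agents grows.

This paper resolves both issues for all-to-all networks with bounded, time-varying drift. The Lohe model synchronizes almost globally, in the practical sense, under all drift up to order $N^{-3/4}$ (Theorem \ref{th:lower}). When $N\geq16$ is a power of two, a drift of the same order creates a dispersed attractor (Theorem \ref{th:upper}). The dependence on $N$ is therefore a property of the model, and $3/4$ is the best exponent that holds for all $N$.

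This loss of robustness can be avoided by design. Let each agent give slightly more weight to the agents that point roughly its own way. The new feedback needs the same measurements as before, and it tolerates an amount of drift that depends neither on $N$ nor on the dimension (Theorem \ref{th:uniform}).

\subsection{Literature review}

\noindent For identical frequencies, almost global synchronization is known on connected networks when $n\geq2$ \cite{tac}, including for a class of distance-dependent gains. The all-to-all case has a description in terms of hyperbolic geometry \cite{lms}. For different constant frequencies, \cite{chi} treats restricted initial data on the complete graph. The sequel \cite{commphys} to \cite{source} reports almost global convergence under a bound on constant frequencies; we make no use of it. In our normalization, the instability condition of \cite{source} restricts the frequencies to $O(N^{-3})$ for $n\geq3$ and to $O(N^{-5})$ for $n=2$.

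The closest earlier result concerns the circle with constant frequencies. Ha and Ryoo \cite{haryoo} prove phase locking from almost all initial data when the coupling exceeds $1.6N$ times the frequency diameter, and they conjecture that the factor $N$ is unnecessary. We take three ideas from their work: a differential inequality for the order parameter, the persistence of majority clusters (see also \cite{cho}), and the expansion of volume near incoherence. Their cluster criterion involves the square of the order parameter. Ours involves the power $3/2$, which Ryoo \cite{winfree} obtained for the Winfree model, where the mean field has a fixed direction. Time-varying frequencies on the circle are treated in \cite{dorfler} for initial data in a half circle.

The property we study is a small-input form of Angeli's almost global input-to-state stability \cite{angeli}. The robustness theorem of Angeli and Praly \cite{praly} requires isolated equilibria, so it does not apply here. Our counterexample adapts an idea of Bonatti, D\'iaz and Pujals \cite{bdp}: an orbit that contracts volume becomes a sink if its eigendirections are suitably permuted. They use general $C^1$ perturbations, whereas we have to produce the permutation with the frequencies alone.

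\section{PRELIMINARIES}

\noindent Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|_2$ the induced matrix norm, and $\Sn$ the unit sphere in $\R^{n+1}$. Throughout, $n\geq1$ and $N\geq2$. Averages over the agents are written $\av a_i=\frac1N\sum_{i=1}^Na_i$. For $u\in(\R^{n+1})^N$ we put $\bar u=\av u_i$ and $\|u\|^2=\av|u_i|^2$. A configuration $x\in(\Sn)^N$ has moments
\begin{align*}
r=\av x_i,\qquad S=\av x_ix_i^\top,
\end{align*}
\emph{order parameter} $R=|r|$, and \emph{spread} $\mu=1-\|S\|_2$. The spread vanishes exactly when all agents lie on one line. We write $P_i=I-x_ix_i^\top$ and $\diam x=\max_{i,j}|x_i-x_j|$.

Sign vectors $s\in\{\pm1\}^N$ are multiplied entrywise, and $\one$ is the vector of ones. We call $s$ \emph{balanced} if $\av s_i=0$. The diagonal matrix with diagonal $s$ is denoted $[s]$, and $\Pi_s=ss^\top/N$.

The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants. In particular, they do not depend on $N$ or $n$. Differential inequalities hold for almost every $t$.

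\subsection{The model}

\noindent We consider the system
\begin{align}
\dot x_i&=\Omega_i(t)x_i+\frac1NP_i\sum_{j=1}^N(1+\delta\ip{x_i}{x_j})x_j\nonumber\\
&=\Omega_i(t)x_i+P_i(r+\delta Sx_i),\label{eq:model}
\end{align}
where $\delta\geq0$. The case $\delta=0$ is the \emph{all-to-all heterogeneous Lohe model}. The frequencies $\Omega_i(t)$ are skew-symmetric and measurable in $t$. They are \emph{$\varepsilon$-bounded} if $\|\Omega_i(t)\|_2\leq\varepsilon$ for all $i$ and $t$. The flow maps of \eqref{eq:model} are diffeomorphisms of $(\Sn)^N$.

A coupling strength $K$ can be absorbed by rescaling time, which replaces $\varepsilon$ by $\varepsilon/K$. A frequency common to all agents can be removed by passing to a rotating frame.

\subsection{Notions of robustness}

\begin{definition}
A solution \emph{synchronizes practically} if $\diam x(t)\leq1$ for all large $t$. As in \cite{source}, a configuration is \emph{dispersed} if it lies in no open hemisphere.
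\end{definition}

A dispersed configuration has diameter at least $\sqrt2$.

\begin{definition}
The \emph{robustness margin} $\varepsilon^*(N,n,\delta)$ is the supremum of the numbers $\varepsilon$ with the following property. For every choice of $\varepsilon$-bounded frequencies, the solution of \eqref{eq:model} synchronizes practically for almost every $x(0)$.
\end{definition}

Our positive results give the stronger conclusion
\begin{align}\label{eq:sync}
\limsup_{t\to\infty}\,\diam x(t)\leq3\varepsilon.
\end{align}
The main obstacle to \eqref{eq:sync} comes from configurations that consist of two opposite clusters.

\begin{definition}
A configuration is \emph{$\eta$-bipolar with pattern} $s\in\{\pm1\}^N$ if some $e\in\Sn$ satisfies $|x_i-s_ie|\leq\eta$ for all $i$.
\end{definition}

\section{MAIN RESULTS}

\noindent Each theorem is followed by an outline of its proof. The complete proofs form the Appendix.

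\begin{theorem}\label{th:lower}
There is an absolute constant $\gamma_1>0$ such that the following holds for all $N$ and $n$. If $\delta=0$ and the frequencies are $\varepsilon$-bounded with $\varepsilon\leq\gamma_1N^{-3/4}$, then \eqref{eq:sync} holds for almost every initial condition.
\end{theorem}

\emph{Proof sketch:} Suppose that $\limsup R$ exceeds a large multiple of $\varepsilon^{2/3}$. Then a majority of the agents forms a cluster that never dissolves, because any stretching of the cluster is paid for by growth of $\log R$. Every other agent eventually joins this cluster or stays opposite to it. A cone argument shows that the second outcome occurs only on a null set. All remaining solutions end up in the region $R<\frac12N^{-1/2}$, where the flow expands volume, so they form a null set too.\done

\begin{theorem}\label{th:upper}
Let $\delta=0$, $n\geq1$, and let $N\geq16$ be a power of two. There are smooth periodic frequencies, bounded by $6N^{-3/4}$, for which \eqref{eq:model} has a periodic solution that is dispersed and satisfies $R\leq2N^{-1/2}$ at all times. This solution is locally exponentially stable if $n\geq2$. If $n=1$, it is locally exponentially stable modulo a common rotation.
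\end{theorem}

\emph{Proof sketch:} Take two antipodal clusters whose sizes differ by $mN$, where $m$ is somewhat larger than $N^{-1/2}$. This equilibrium is a saddle, but the flow contracts volume there. Drift of order $m^{3/2}$ suffices to move the swarm between this saddle and the set $\{r=0\}$. By steering within that set, we can realize enough linearized return maps to permute the eigendirections of the saddle cyclically. A long wait at the saddle followed by such a permutation gives a return map whose eigenvalues all lie inside the unit circle.\done

Consequently, for every $n\geq1$ and every power of two $N\geq16$,
\begin{align*}
\gamma_1N^{-3/4}\leq\varepsilon^*(N,n,0)\leq6N^{-3/4}.
\end{align*}

\begin{theorem}\label{th:uniform}
There are absolute constants $\delta_0,\gamma_2>0$ such that the following holds for all $N$ and $n$. If $0<\delta\leq\delta_0$ and the frequencies are $\varepsilon$-bounded with $\varepsilon\leq\gamma_2\delta$, then \eqref{eq:sync} holds for almost every initial condition. In particular, $\varepsilon^*(N,n,\delta)\geq\gamma_2\delta$.
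\end{theorem}

\emph{Proof sketch:} Only solutions with small $R$ need a new argument. There is one expanding cone for small spread and another for spread bounded away from zero. A set of positive measure can therefore avoid synchronization only by passing between these two regimes infinitely often, as the orbit of Theorem \ref{th:upper} does. When $\delta>0$, the spread can start to grow only if one of the two clusters is very tight. That cluster then stays tight, which keeps the spread small.\done

\begin{remark}
For $n=1$, the system with coupling strength $K$ reads $\dot\theta_i=\omega_i+\frac KN\sum_j\Gamma(\theta_j-\theta_i)$, where $\Gamma(\theta)=\sin\theta+\frac\delta2\sin2\theta$. Let the $\omega_i$ be constant, with diameter $\Delta$. Once the phases are close, the velocities obey a linear consensus system with weights bounded below, so their differences decay exponentially. Hence Theorem \ref{th:lower} gives phase locking from almost all initial data when $K\geq CN^{3/4}\Delta$, compared with $K>1.6N\Delta$ in \cite{haryoo}. With a second harmonic $0<\delta\leq\delta_0$, Theorem \ref{th:uniform} gives the same conclusion when $K\geq C\Delta/\delta$, for every $N$.
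\end{remark}

\section{Future work}

\noindent The frequencies in Theorem \ref{th:upper} vary in time and are finely tuned. We do not claim that the exponent $3/4$ is optimal for constant frequencies, and we give no lower bound on the size of the basin of attraction. The restriction to powers of two comes from our use of Walsh functions, and we expect that it can be lifted. The main question for applications is whether a distance-dependent gain also gives a margin independent of $N$ on well-connected networks other than the complete graph.

\appendix

\subsection{Basic identities}

\noindent Put $\nu=\varepsilon+\delta$ and $\lambda_i=\ip{r}{x_i}$. Then \eqref{eq:model} has the form $\dot x_i=P_ir+d_i$, where $d_i\perp x_i$ and $|d_i|\leq\nu$. When $R>0$, define $\sigma\geq0$ by $\sigma^2=\av|P_ir|^2/R^2$. By the Cauchy--Schwarz inequality,
\begin{align}
\tfrac{d}{dt}\log R&=\sigma^2+R^{-2}\av\ip{P_ir}{d_i}\nonumber\\
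&\geq\sigma(\sigma-\nu/R)\geq\tfrac12(\sigma^2-\nu^2/R^2).\label{eq:R}
\end{align}
The squared distance $q=|x_i-x_j|^2$ satisfies
\begin{align}\label{eq:q}
\dot q=-(\lambda_i+\lambda_j)q+2\ip{x_i-x_j}{d_i-d_j}.
\end{align}

Let $x$ and $y$ be two solutions with the same frequencies. Put $u=y-x$ and $z=\frac12(x+y)$, so that $u_i\perp z_i$. Let $\hat\lambda_i$ be the mean of the values of $\lambda_i$ at $x$ and at $y$. Subtracting the two equations gives
\begin{align}\label{eq:u}
\dot u_i=\bar u-\ip{\bar u}{z_i}z_i-\ip{\bar z}{u_i}z_i-\hat\lambda_iu_i+w_i.
\end{align}
Here $w$ is the difference of the two drifts $d$. It satisfies $\|w\|\leq C\nu\|u\|$, since the two values of $S$ differ by at most $2\|u\|$ in norm.

\subsection{Solutions with a large order parameter}

\begin{lemma}\label{le:bipolar}
For every $\eta\in(0,1)$ there is $\kappa>0$, depending only on $\eta$, with the following property. If a solution has $\rho:=\limsup_{t\to\infty}R>0$ and $\nu\leq\kappa\rho^{3/2}$, then it is $\eta$-bipolar with one fixed pattern for all large $t$.
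\end{lemma}

\emph{Proof:} We take $\kappa$ small. Put $c_i=\lambda_i/R$, so that $R=\av c_i$ and $\sigma^2=\av(1-c_i^2)$. Note that $\nu\leq\kappa\rho$, and that $\nu^2/R^2\leq4\kappa^2\rho$ whenever $R\geq\rho/2$.

\emph{Step 1: a majority cluster forms.} Start at a time when $R\geq(1-\kappa)\rho$, so late that $R\leq(1+\kappa)\rho$ from then on. By \eqref{eq:R}, $\log R$ increases at a rate bounded away from zero for as long as $\sigma^2>\kappa\rho$. Hence we reach a time $t_0$ with $R\geq(1-\kappa)\rho$ and $\sigma^2\leq\kappa\rho$.

Let $\mathcal I$ be the set of agents within distance $1/8$ of $r/R$ at time $t_0$. Put $p=|\mathcal I|/N$, and let $D(t)$ be the diameter of this group. For $i\notin\mathcal I$ we have $1-c_i\geq1/128$ at $t_0$, and so $1+c_i\leq128(1-c_i^2)$. Averaging gives $1+R\leq2p+128\sigma^2$, whence
\begin{align}\label{eq:majority}
2p-1\geq(1-129\kappa)\rho>0.
\end{align}

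\emph{Step 2: the cluster persists.} Let $t_1\in(t_0,\infty]$ be the first time at which $D=1/2$ or $R=(1-131\kappa)\rho$. We claim that on $[t_0,t_1]$,
\begin{align}\label{eq:aligned}
\sigma^2\leq\rho/100\quad\Longrightarrow\quad c_i\geq3/4\text{ for all }i\in\mathcal I.
\end{align}
Since $p>1/2$, some $j\in\mathcal I$ has $1-c_j^2\leq2\sigma^2\leq1/50$. Since $D\leq1/2$, the whole group lies within the angle $0.65$ of one of the points $\pm r/R$, and $\cos0.65>3/4$. If that point were $-r/R$, then $c_i\leq-c_i^2$ on $\mathcal I$. This would give $R\leq-p+\sigma^2+(1-p)<\sigma^2$, which is false. Thus \eqref{eq:aligned} holds.

If $\sigma^2>\rho/100$, we use $\lambda_i\geq-R\geq-3\rho/2$ instead. In both cases
\begin{align}\label{eq:lambda}
\lambda_i\geq\rho/2-200\sigma^2,\qquad i\in\mathcal I.
\end{align}
Integration of \eqref{eq:R} over any subinterval of $[t_0,t_1]$ of length $\tau$ gives
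\begin{align}\label{eq:budget}
\int\sigma^2\,dt\leq C\kappa(1+\rho\tau).
\end{align}
By \eqref{eq:q} and \eqref{eq:lambda}, $\dot D\leq2\nu-(\rho/2-200\sigma^2)D$. Gr\"onwall's inequality and \eqref{eq:budget} yield
\begin{align}\label{eq:D}
D(t)\leq e^{C\kappa}\bigl(\tfrac14e^{-\rho(t-t_0)/4}+8\kappa\bigr)<\tfrac12.
\end{align}

If $t_1$ is finite, then $R$ must therefore reach $(1-131\kappa)\rho$ from above at $t_1$. By \eqref{eq:R} and continuity, this forces $\sigma\leq\nu/R$, and so $\sigma^2\leq\kappa\rho$, at $t_1$. Now \eqref{eq:aligned} gives $c_i\geq c_i^2$ on $\mathcal I$, and \eqref{eq:majority} gives
\begin{align*}
R(t_1)\geq p-\sigma^2-(1-p)\geq(1-130\kappa)\rho.
\end{align*}
This is a contradiction. Hence $t_1=\infty$, and $D\leq C\kappa$ for large $t$.

\emph{Step 3: the other agents.} Fix $j\in\mathcal I$ and any agent $k$, and put $q=|x_k-x_j|^2$. Then
\begin{align*}
\lambda_j+\lambda_k=\tfrac12(4-q)\lambda_j+\ip{P_jr}{x_k}.
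\end{align*}
At each time some $i\in\mathcal I$ has $|P_ir|\leq\sqrt2\sigma R$, so $|P_jr|\leq(\sqrt2\sigma+D)R$. We insert these facts, \eqref{eq:lambda}, and $\sigma\leq\kappa^{1/2}+\kappa^{-1/2}\sigma^2$ into \eqref{eq:q}. For large $t$ we obtain
\begin{align*}
\dot q\leq-\tfrac14\rho\,q(4-q)+C(\kappa^{1/2}\rho+\kappa^{-1/2}\sigma^2).
\end{align*}
Consider a late interval of length $\tau$ on which $\eta^2/2\leq q\leq4-\eta^2/2$. By \eqref{eq:budget}, for small $\kappa$ the increment of $q$ over this interval is at most
\begin{align*}
C\kappa^{1/2}(1+\rho\tau)-\tfrac14\eta^2\rho\tau\leq\tfrac18\eta^2(1-\rho\tau).
\end{align*}
So if $q\leq4-\eta^2$ at some late time, then $q$ reaches $[0,\eta^2/2]$ and never again exceeds $\eta^2$. Otherwise $|x_k+x_j|^2=4-q<\eta^2$ at all late times. The lemma follows with $e=x_j$.\done

\subsection{Three null sets}

\noindent We use the following form of the standard cone argument. The frequencies are fixed.

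\begin{lemma}\label{le:cone}
Let $Q$ be a quadratic form on $(\R^{n+1})^N$, let $\gamma>0$, and let $\mathcal Z$ be a set of solutions. Assume that for any $x,y\in\mathcal Z$ and $t\geq T$, the function $Q(y-x)$ satisfies $\dot Q\geq\gamma Q$ whenever it is positive. Assume also that for each $x\in\mathcal Z$ there is a tangent vector $v$ at $x(T)$ with $Q(v)>0$. Then the initial conditions of $\mathcal Z$ form a null set.
\end{lemma}

\emph{Proof:} The function $Q(y-x)$ is bounded, so it cannot be positive at time $T$. Thus $Q\leq0$ on all differences of points in the closure of $X=\{x(T):x\in\mathcal Z\}$. Around a point of $X$, choose a small coordinate box with one axis along $v$. Then $Q>0$ on the difference of any two distinct points of a coordinate line parallel to that axis. The closure of $X$ meets each such line at most once, so it is null within the box by Fubini's theorem. Countably many boxes cover $X$, and the flow map is a diffeomorphism.\done

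\begin{lemma}\label{le:null}
Let $\eta>0$ be a sufficiently small absolute constant. For $\alpha\in(0,1)$, let $R_1>0$ be sufficiently small in terms of $\alpha$. In each of the following cases, the solutions that have the stated property for all large $t$ start in a null set.
\begin{itemize}
\item[(i)] $\nu\leq\eta$, and $x$ is $\eta$-bipolar with a fixed nonconstant pattern $s$.
\item[(ii)] $\nu\leq R_1$, $R\leq R_1$, and $\mu\geq\alpha$.
\item[(iii)] $\nu\leq R_1$, $R\leq R_1$, and $\mu\leq1/50$.
\end{itemize}
\end{lemma}

\emph{Proof:} By countable additivity we may fix $s$ and an integer time $T$ from which the property holds. We apply Lemma \ref{le:cone}, with the notation of \eqref{eq:u}.

(i) Put $m=\av s_i$. We have $|z_i-s_is_jz_j|\leq2\eta$ and $u_j\perp z_j$. Therefore $|\ip{\bar u}{z_i}|\leq2\eta\|u\|$ and $|\ip{\bar z}{u_i}|\leq2\eta|u_i|$. Also $\hat\lambda_i=ms_i+O(\eta)$. Hence
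\begin{align}\label{eq:J}
\|\dot u-Ju\|\leq C\eta\|u\|,\qquad J=\Pi_{\one}-m[s],
\end{align}
where the symmetric matrix $J$ acts on the agent index.

We have $Js=0$, and $Jv=v$ for $v=\one-ms\neq0$. On $\{\one,s\}^\perp$ the eigenvalues of $J$ are $\pm m$. Let $b=3/4$ if $|m|\leq1/2$, and $b=1/4$ otherwise. Then $b$ has distance at least $1/4$ from the spectrum. Let $\Pi$ be the spectral projection onto the eigenvalues above $b$, and put $Q(u)=\|\Pi u\|^2-\frac12\|u\|^2$. For small $\eta$,
\begin{align*}
\dot Q\geq2bQ+(\tfrac14-C\eta)\|u\|^2\geq2bQ.
\end{align*}
If $f$ is a unit vector orthogonal to $e$, then $|P_if-f|\leq\eta$. So $Q>0$ on the tangent vector $(v_iP_if)_i$.

(ii), (iii) Put $Q(u)=|\bar u|^2-a\|u\|^2$, where $0<a<1/2$. Let $f$ be a unit eigenvector for the least eigenvalue of $S$. The tangent vector $v=(P_if)_i$ has $|\bar v|=\|v\|^2\geq1/2$, so $Q(v)>0$. By \eqref{eq:u}, whenever $Q(u)>0$,
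\begin{align}\label{eq:Q}
\tfrac12\dot Q\geq(1-a-CR_1/a)|\bar u|^2-\av\ip{\bar u}{z_i}^2.
\end{align}
Since $|\bar u|^2\geq Q$, it suffices to bound the right-hand side below by a positive multiple of $|\bar u|^2$.

In case (ii), convexity gives $\av\ip{\bar u}{z_i}^2\leq(1-\alpha)|\bar u|^2$. We take $a=\alpha/2$.

In case (iii), take $a=1/4$. Then $Q>0$ implies $\|u\|\leq2|\bar u|\leq4R_1$. At the given time, let $e$ be a leading unit eigenvector of $S$ at $x$, and choose signs with $s_i\ip{x_i}{e}\geq0$. Then $\av|x_i-s_ie|^2\leq2\mu$, so
\begin{align*}
\zeta:=(\av|z_i-s_ie|^2)^{1/2}\leq\tfrac15+2R_1.
\end{align*}
Moreover, $|\ip{\bar u}{e}|=|\av\ip{u_i}{e-s_iz_i}|\leq2\zeta|\bar u|$. Hence $\av\ip{\bar u}{z_i}^2\leq9\zeta^2|\bar u|^2\leq\frac12|\bar u|^2$, which is enough in \eqref{eq:Q}.\done

\begin{corollary}\label{co:large}
There is an absolute constant $\kappa\in(0,1/10)$ such that \eqref{eq:sync} holds for almost every solution with $\rho=\limsup R>0$ and $\nu\leq\kappa\rho^{3/2}$.
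\end{corollary}

\emph{Proof:} Take $\eta$ small, and take $\kappa\leq\eta$ as in Lemma \ref{le:bipolar}. Then $\nu\leq\eta$. By Lemma \ref{le:null}(i), almost every such solution is eventually $\eta$-bipolar with a constant pattern. From then on $\lambda_i\geq1-2\eta^2$. Since $|d_i-d_j|\leq2\varepsilon+C\delta|x_i-x_j|$ and $\delta\leq\eta$, \eqref{eq:q} gives
\begin{align*}
\tfrac{d}{dt}|x_i-x_j|\leq2\varepsilon-\tfrac23|x_i-x_j|.
\end{align*}
This implies \eqref{eq:sync}.\done

\subsection{Proof of Theorem \ref{th:lower}}

\noindent Let $\gamma_1=\kappa/\sqrt8$. Corollary \ref{co:large} covers the solutions with $\limsup R\geq\frac12N^{-1/2}$. Let $Z$ be the set of all other initial conditions. We show that $Z$ is null by the volume argument of \cite{haryoo}.

The field $\Omega_ix_i$ has zero divergence on $\Sn$. For fixed $r$, the field $P_ir$ has divergence $-n\lambda_i$. The dependence of $r$ on $x_i$ adds $\tr P_i/N=n/N$. The divergence of \eqref{eq:model} is therefore $n(1-NR^2)$. By Liouville's formula, the Jacobian determinant of the flow map tends to infinity at every point of $Z$. Its integral over $Z$ never exceeds the volume of $(\Sn)^N$. Fatou's lemma shows that $Z$ is null.\done

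\subsection{Steering the linearized system}

\noindent In this subsection and the next, $\delta=0$, $N=2^\ell\geq16$, and $\varepsilon=6N^{-3/4}$. A \emph{motion} is a solution on a compact time interval, driven by smooth $\varepsilon$-bounded frequencies, such that near both endpoints the frequencies vanish and the state is constant. Motions with matching endpoints can be concatenated. The \emph{propagator} of a motion is the derivative of its flow map, and a \emph{loop} is a closed motion.

Let $e_0,\ldots,e_n$ be the standard basis, and put $x^s=(s_ie_0)_i$. A tangent vector at $x^s$ is a tuple $(u^1,\ldots,u^n)$, where $u^j\in\R^N$ lists the $e_j$-coordinates of the agents. All propagators that we use between such configurations are block diagonal. We write them as $n$-tuples of $N\times N$ matrices.

Put $E_s=\R^N$ if $n\geq2$, and $E_s=s^\perp$ if $n=1$. When $n=1$, the Jacobian matrix in angle coordinates is symmetric and annihilates $\one$. In that case every propagator from $x^s$ to $x^{s'}$ maps the rotation direction $s$ to $s'$, and maps $E_s$ to $E_{s'}$.

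For balanced $s$, let $\mathcal H_s$ be the set of tuples $(L_1,\ldots,L_n)\in\mathrm{GL}(E_s)^n$ with the following property: for some scalars $a_j>0$, the tuple $(a_1L_1,\ldots,a_nL_n)$ is the restriction of the propagator of a loop at $x^s$ along which $r\equiv0$. This set is closed under products.

\begin{lemma}\label{le:steer}
The set $\mathcal H_s$ contains every tuple of matrices with positive determinants.
\end{lemma}

\emph{Proof:} \emph{Step 1: quarter turns.} Let $s,s'$ be balanced and $a\neq b$. Let $\varphi$ increase slowly from $0$ to $\pi/2$, and put
\begin{align*}
x_i&=s_i\cos\varphi\,e_a+s_i'\sin\varphi\,e_b,\\
\Omega_i&=\dot\varphi\,s_is_i'(e_be_a^\top-e_ae_b^\top).
\end{align*}
Since $r\equiv0$, this is a motion, and its linearization is $\dot u_i=\Omega_iu_i+P_i\bar u$. For $l\notin\{a,b\}$ we get $\dot u^l=\Pi_{\one}u^l$. Write the remaining part of $u_i$ as $\xi_i\tau_i$, where $\tau_i=\partial x_i/\partial\varphi$. Since $\dot\tau_i=\Omega_i\tau_i$,
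\begin{align}\label{eq:xi}
\dot\xi=(\sin^2\!\varphi\,\Pi_s+\cos^2\!\varphi\,\Pi_{s'})\xi.
\end{align}
At the start $u^b=[s']\xi$, and at the end $u^a=-[s]\xi$.

\emph{Step 2: diagonal matrices.} Label the agents by the group $\mathbb Z_2^\ell$ in such a way that $s$ is a character. The characters, or Walsh functions, are sign vectors that form an orthogonal basis of $\R^N$. All of them except $\one$ are balanced. Call a matrix \emph{positive diagonal} if it is diagonal in this basis with positive entries. For a character $\chi$, conjugation by $[\chi]$ preserves this class.

Given characters $s',s''\neq\one$ and $j\in\{1,\ldots,n\}$, perform the two quarter turns
\begin{align*}
(s'_ie_0)_i\to(s'_ie_j)_i\to(s''_ie_0)_i.
\end{align*}
By Step 1, block $j$ of the propagator is $[s's'']$ times a positive diagonal matrix. The other blocks are positive diagonal. A sequence of such moves that starts at $x^s$ therefore has a propagator
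\begin{align*}
([g_1]D_1,\ldots,[g_n]D_n),
\end{align*}
with characters $g_j$ and positive diagonal matrices $D_j$. It ends at the pattern $s_g=sg_1\cdots g_n$.

Let $\mathcal G$ be the set of tuples $g$ of characters with $s_g\neq\one$. One move changes one entry of $g$ to any value that keeps $g$ in $\mathcal G$. These moves connect $\mathcal G$. Indeed, before changing an entry $j<n$, we can change $g_n$ to a value that is allowed both before and after, since this excludes at most two values. We adjust $g_n$ last.

Choose a sequence of moves that starts and ends at $g=(\one,\ldots,\one)$ and visits all of $\mathcal G$. At one visit to each $g$, pause for a time $t_g\geq0$. The pause has propagator $\exp(t_g\Pi_{\one})$ in every block, and $[g_j]\Pi_{\one}[g_j]=\Pi_{g_j}$. So block $j$ of the resulting loop is
\begin{align*}
D_j^0\exp\Bigl(\sum_{g\in\mathcal G}t_g\Pi_{g_j}\Bigr),
\end{align*}
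where $D_j^0$ is positive diagonal and independent of the pauses.

Consider the tuples $(\Pi_{g_1},\ldots,\Pi_{g_n})$, $g\in\mathcal G$, on $E_s$, modulo multiples of the identity in each block. Their sum is zero, because in each position every character in $E_s$ occurs equally often and no other character occurs. They span all diagonal tuples, because for any $j$ and any distinct characters $\chi,\chi'\in E_s$, there are two elements of $\mathcal G$ that have $j$th entries $\chi,\chi'$ and agree elsewhere. Hence their nonnegative combinations give all diagonal tuples. We conclude that $\mathcal H_s$ contains every positive diagonal tuple.

\emph{Step 3: off-diagonal entries.} Fix $j$ and distinct characters $\chi,\chi'\in E_s$. Choose $g\in\mathcal G$ such that neither $g_j$ nor $g_js_g$ belongs to $\{\chi,\chi'\}$. This is possible for $n=1$ because $g_1s_g=s\notin E_s$. It is possible for $n\geq2$ because $(g_j,g_js_g)$ can be any pair of distinct characters.

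The characters $\psi=g_j\chi$ and $\psi'=g_j\chi'$ differ from $\one$ and $s_g$. So both are nontrivial on the subgroup where $s_g=1$. A group is not a union of two proper subgroups, so some agent $k$ has $s_g(k)=1$ and $\psi(k)=\psi'(k)=-1$. Let $y$ be $\psi$ with the entries $0$ and $k$ exchanged. Then
\begin{align*}
\ip{y}{\psi}=N-4\neq0,\qquad\ip{y}{\psi'}=-4\neq0.
\end{align*}

If the labels $0$ and $k$ are exchanged, then $s_g$ and $y$ become distinct characters. Step 2, applied to this labeling, shows that for all $t\in\R$ the set $\mathcal H_{s_g}$ contains the tuple with $\exp(t\Pi_y)$ in block $j$ and identities elsewhere. Now use the original labeling to move from $(\one,\ldots,\one)$ to $g$, run this loop, and move back. The positive diagonal factors can be cancelled by Step 2. Thus $\mathcal H_s$ contains the one-parameter group with $\exp(t\Pi_{g_jy})$ in block $j$ and identities elsewhere. The $(\chi,\chi')$ entry of $\Pi_{g_jy}$ is nonzero.

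These groups and the positive diagonal matrices in block $j$ generate a connected Lie subgroup contained in $\mathcal H_s$. Its Lie algebra contains all diagonal matrices. It is therefore spanned by them and by the matrix units at which some element of the algebra has a nonzero entry. Since $\chi,\chi'$ were arbitrary, the algebra is $\mathfrak{gl}(E_s)$. The subgroup thus consists of all matrices with positive determinant in block $j$. Taking products over $j$ finishes the proof.\done

\subsection{Proof of Theorem \ref{th:upper}}

\noindent Choose an even integer $k$ with $\sqrt N/2<k\leq\sqrt N$, and put $m=2k/N$. Then $Nm^2>1$ and $m\leq2N^{-1/2}\leq1/2$. Fix a balanced $s$. Starting from $x^s$, we move the agents on the great circle through $e_0$ and $e_1$, with angles measured from $e_0$.

Split the $N/2$ agents at $e_0$ equally between the angles $\pm\varphi$. Split $k$ of the agents at $-e_0$ equally between the angles $\pm\theta$, and keep the others at the angle $\pi$. Then
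\begin{align*}
r=\tfrac12\bigl(\cos\varphi+m\cos\theta-(1-m)\bigr)e_0.
\end{align*}
First decrease $\theta$ from $\pi$ while keeping $\sin(\varphi/2)=\sqrt m\cos(\theta/2)$, so that $r=0$. Stop when $\theta=\varphi=\varphi_*$, where $\tan(\varphi_*/2)=\sqrt m$. Then decrease $\theta=\varphi$ from $\varphi_*<\pi/2$ to $0$. During this second stage $R\leq m$ and
\begin{align*}
|P_ir|\leq m\sin\varphi_*\leq2m^{3/2}\leq2^{5/2}N^{-3/4}<\varepsilon.
\end{align*}
Frequencies that are multiples of $e_1e_0^\top-e_0e_1^\top$ can therefore cancel the coupling and drive the swarm slowly along this path, in either direction. The origin stays in the convex hull of the agents, so the configuration stays dispersed.

The path ends at a configuration $x^{s'}$ with $\av s'_i=m$. With zero frequencies this is an equilibrium. Each block of its linearization is the symmetric matrix $J=\Pi_{\one}-m[s']$. Since $Js'=0$, the trace of $J$ on $E_{s'}$ is $1-Nm^2<0$ for every $n$.

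Consider the loop that goes from $x^s$ to $x^{s'}$, waits there for a time $T$, and returns. The reflections $e_j\mapsto-e_j$, $j\geq2$, fix this solution and commute with its frequencies. So its propagator is block diagonal, with blocks $B_je^{TJ}A_j$ on $E_s$, where $A_j$ and $B_j$ do not depend on $T$. We have $\det(B_jA_j)>0$, because each block solves a linear differential equation in a continuous frame that returns to itself.

Let $d=\dim E_{s'}$. Let $U$ be a map of $E_{s'}$ with determinant one that permutes an orthonormal eigenbasis of $J$ in a single cycle, up to signs. Then
\begin{align*}
(Ue^{TJ})^d=\pm e^{T(1-Nm^2)}I.
\end{align*}
By Lemma \ref{le:steer}, some loop at $x^s$ with $r\equiv0$ has the blocks $a_jA_j^{-1}UB_j^{-1}$, where $a_j>0$. This loop does not depend on $T$. Run it after the first loop, and repeat the two periodically.

The period map fixes $x^s$, and its derivative has the blocks $a_jA_j^{-1}Ue^{TJ}A_j$ on $E_s$. Their spectral radii are $a_je^{T(1-Nm^2)/d}$, which are all less than one for large $T$. This proves local exponential stability for $n\geq2$. For $n=1$ it proves the same for the closed system of phase differences. The periodic solution is dispersed and has $R\leq m$ throughout.\done

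\subsection{The spread under the modified feedback}

\noindent Let $0<\delta\leq\delta_0$ and $\varepsilon\leq\gamma_2\delta$, where $\gamma_2\leq1$. With $\kappa$ from Corollary \ref{co:large}, put $R_1=(2\delta/\kappa)^{2/3}$. For small $\delta_0$ we have $\nu\leq2\delta\leq R_1$.

\begin{lemma}\label{le:spread}
There is an absolute constant $\alpha>0$ such that the following holds for sufficiently small absolute constants $\delta_0$ and $\gamma_2$. If $R\leq R_1$ on $[T,\infty)$ and $\mu(T)<\alpha$, then $\mu<1/50$ on $[T,\infty)$.
\end{lemma}

\emph{Proof:} We first choose $\alpha$ small, and then $\delta_0$ and $\gamma_2$. The symbol $o(1)$ denotes a quantity that tends to zero as $\delta_0,\gamma_2\to0$ with $\alpha$ fixed, uniformly in everything else. Thus $R=o(1)$ and $R_1^2/\delta=o(1)$. Suppose that $\mu$ first reaches $1/50$ at a time $t_2>T$.

\emph{Step 1: a time at which the forces are small.} Put $F_i=P_i(r+\delta Sx_i)$ and
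\begin{align*}
V=1-\tr S^2-2R^2/\delta.
\end{align*}
Then
\begin{align*}
\dot V=-\tfrac4\delta\av\ip{F_i}{\dot x_i}\leq-\tfrac4\delta\|F\|(\|F\|-\varepsilon).
\end{align*}
From $(1-\mu)^2\leq\tr S^2\leq1-\mu$ we get $\mu-o(1)\leq V\leq2\mu$. So there is a last time $t_0\in(T,t_2)$ with $V=2\alpha$. On $[t_0,t_2]$ we have $\alpha\leq\mu\leq1/50$. Also $\mu(t_0)\leq3\alpha$. Finally $\|F(t_0)\|\leq\varepsilon$, since otherwise $V$ would be strictly decreasing near $t_0$.

\emph{Step 2: the mean force stays small.} Put $b=\av P_iSx_i$ and $f=\av F_i=(I-S)r+\delta b$. Every agent has speed at most $2R_1$, and $\dot r=f+O(\varepsilon)$. Therefore
\begin{align*}
\dot f=(I-S)f+O(\varepsilon+R_1^2),\qquad|\dot\mu|\leq4R_1.
\end{align*}
After any $t\in[t_0,t_2]$, we have $I-S\succeq\frac\alpha2I$ for a time $\alpha/(8R_1)$. During that time $\frac{d}{dt}|f|\geq\frac\alpha2|f|-C(\varepsilon+R_1^2)$, while $|f|\leq2R_1$. Hence
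\begin{align*}
|f(t)|\leq C(\varepsilon+R_1^2)/\alpha+2R_1e^{-\alpha^2/(16R_1)}=\delta\,o(1).
\end{align*}

\emph{Step 3: reduced equations.} On $[t_0,t_2]$ the leading eigenvalue $1-\mu$ of $S$ is simple, and the other eigenvalues are at most $\mu$. Let $e(t)$ be a continuous leading unit eigenvector. Write $c_i=\ip{x_i}{e}=\cos\varphi_i$ with $\varphi_i\in[0,\pi]$, so that $\av(1-c_i^2)=\mu$. Put $h=\ip{r}{e}/\delta$, and choose the sign of $e$ so that $h(t_0)\geq0$. A superscript $\perp$ denotes the component orthogonal to $e$.

The numbers $w_i=1-\mu-\ip{x_i}{Sx_i}$ lie in $[0,1-c_i^2]$, and $b=\av w_ix_i+O(R)$. Step 2 thus gives
\begin{align*}
(I-S)r/\delta=-\av w_ix_i+o(1).
\end{align*}
It follows that $|r^\perp|\leq2\delta\mu$ and
\begin{align}\label{eq:h}
h=-\mu^{-1}\av w_ic_i+o(1).
\end{align}
In particular $|h|\leq2$. Since $Sx_i=c_ie+O(\mu)$ and $\varepsilon\leq\delta\mu$, both $F_i$ and $\dot x_i$ are of the form
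\begin{align}\label{eq:force}
\delta(h+c_i)(e-c_ix_i)+O(\delta\mu).
\end{align}
Consequently,
\begin{align*}
(\dot Se)^\perp=\delta\av\bigl[(h+c_i)(1-2c_i^2)x_i^\perp\bigr]+O(\delta\mu).
\end{align*}
Write $1-2c_i^2=-1+2(1-c_i^2)$, and use $\av x_i^\perp=r^\perp$ and $\av c_ix_i^\perp=(Se)^\perp=0$. This shows that $(\dot Se)^\perp=O(\delta\mu)$. The spectral gap of $S$ gives $\dot e=O(\delta\mu)$. Therefore, for $0<\varphi_i<\pi$,
\begin{align}\label{eq:angle}
\dot\varphi_i=-\delta(h+\cos\varphi_i)\sin\varphi_i+O(\delta\mu).
\end{align}

\emph{Step 4: one cluster is tight and stays tight.} Let $\beta=\alpha^{3/4}$, $\mathcal I=\{i:\varphi_i(t_0)\leq\beta\}$, and $p=|\mathcal I|/N$. At time $t_0$, an agent outside $\mathcal I$ with $c_i\geq1/2$ has $|F_i|\geq\delta\beta/4$, by \eqref{eq:force} and $h\geq0$. Since $\|F\|\leq\gamma_2\delta$, such agents make up a fraction $o(1)$ of the swarm. Agents with $c_i<1/2$ satisfy $1+c_i\leq2(1-c_i^2)$. Hence
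\begin{align*}
1-R\leq\av(1+c_i)\leq2p+6\alpha+o(1),
\end{align*}
and so $2p\geq1-7\alpha$.

Let $t_1\in[t_0,t_2]$ be maximal such that $\varphi_i\leq\beta$ on $[t_0,t_1]$ for all $i\in\mathcal I$. At time $t_1$,
\begin{align}\label{eq:rest}
\frac1N\sum_{i\notin\mathcal I}(1+c_i)\leq1+R-p(2-\tfrac12\beta^2)\leq8\alpha.
\end{align}
Thus $\mu(t_1)\leq\beta^2+16\alpha\leq17\alpha<1/50$, and so $t_1<t_2$.

By \eqref{eq:rest}, the agents with $c_i\geq31/32$ contribute at most $\beta^2+\alpha/4\leq\mu/2$ to $\mu=\av(1-c_i^2)$. It follows that
\begin{align*}
\av w_ic_i\leq\av\bigl[(1-c_i^2)\max\{c_i,0\}\bigr]\leq\tfrac{63}{64}\mu.
\end{align*}
By \eqref{eq:h}, $h+\cos\beta>1/100$ at $t_1$. If $\varphi_i(t_1)=\beta$, then \eqref{eq:angle} and continuity give
\begin{align*}
\dot\varphi_i\leq-\delta(\beta/200-C\alpha)<0
\end{align*}
near $t_1$. So the inequalities $\varphi_i\leq\beta$, $i\in\mathcal I$, continue to hold beyond $t_1$. This contradicts the choice of $t_1$.\done

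\subsection{Proof of Theorem \ref{th:uniform}}

\noindent Take $\alpha$, $\delta_0$ and $\gamma_2$ from Lemma \ref{le:spread}. Decrease $\delta_0$ so that $R_1$ is small enough for Lemma \ref{le:null} and $3\gamma_2\delta_0<1$.

If $\rho=\limsup R\geq R_1$, then $\nu\leq2\delta\leq\kappa\rho^{3/2}$, and Corollary \ref{co:large} gives \eqref{eq:sync} outside a null set. Every other solution has $R\leq R_1$ for all large $t$. By Lemma \ref{le:spread}, it has either $\mu\geq\alpha$ for all large $t$ or $\mu<1/50$ for all large $t$. By Lemma \ref{le:null}(ii) and (iii), these solutions start in a null set.\done

\end{document}
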